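# A Nested-set Proof of the Convergence of Regularized Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Warm start for linear classification rests on a theorem of Chu et al. (2015): if a convex training loss attains its minimum, then the L2-regularized solutions converge to its minimizer of least norm as $C\to\infty$. The usual proofs bound the solutions, produce a limit, identify it, and separately show that the least-norm minimizer is unique. We replace these steps with one family of nested level sets. A single midpoint inequality shows that the sets shrink to a point, which gives existence, uniqueness, and convergence together. The proof has the full generality of the original theorem and uses neither compactness nor subsequences.

**Keywords:** regularization parameter; least-norm solution; linear classification

## 1. INTRODUCTION

Parameter selection for a linear classifier requires training under an increasing sequence of parameters $C$. Chu et al. [3] start each training task from the previous solution and end the search once the solutions stabilize. Both decisions are justified by their main result, Theorem 1 of [3], which says that the solution $\boldsymbol w_C$ converges to the least-norm minimizer $\boldsymbol w_\infty$ of the loss. Their proof prepares a lemma bounding $\|\boldsymbol w_C\|$ and establishes the existence of $\boldsymbol w_\infty$ before treating convergence.

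The theorem is an instance of a classical property of Tikhonov regularization (see [2] for an early fixed-point version). We know of two short ways to prove it.

- The cluster-point approach shows that the solutions are bounded and that every cluster point is $\boldsymbol w_\infty$. A concise recent version is [15, Lemma 2.1].
- The Cauchy approach controls the distance between two solutions through the growth of their norms. Such arguments appear in Crandall and Pazy [4] and Jost [8]; see also [1, Theorem 1.8] and [15, Lemma 2.2].

Both approaches estimate the solutions themselves. We instead take the limit $m$ of the suitably normalized optimal values and cut every objective function at this same height. The resulting level sets are nested. The midpoint argument, which the earlier proofs already need for the uniqueness of $\boldsymbol w_\infty$, then proves the whole theorem.

The tools are classical. The midpoint inequality comes from the usual proof of the Hilbert projection theorem, associated with Riesz [12]. Level sets of vanishing diameter are the well-posedness criterion of Furi and Vignoli [7], and monotonicity of optimal values is standard for penalty methods [5]. Our contribution is to combine them through the common height $m$. We have not found this proof in the literature, although we cannot exclude that so elementary an argument is folklore.

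Section 2 gives the proof and its consequences for common losses. Section 3 compares it with the earlier approaches, and Section 4 concludes. Proofs of the consequences are in the supplementary materials at the end. The main proof does not depend on them.

### 1.1 Formulations and Notation

Given data $(y_i,\boldsymbol x_i)\in\{-1,1\}\times\mathbb R^n$, $i=1,\dots,l$, and $C>0$, define

$$
f_C(\boldsymbol w)\equiv\frac12\|\boldsymbol w\|^2+CL(\boldsymbol w),
\qquad
L(\boldsymbol w)\equiv\sum_{i=1}^l\xi(\boldsymbol w;\boldsymbol x_i,y_i),
$$

where the loss $\xi$ is real-valued, nonnegative, and convex in $\boldsymbol w$. A real-valued convex function on $\mathbb R^n$ is continuous [13, Corollary 10.1.1]. As in [3], $\boldsymbol w_C$ denotes the unique minimizer of the strongly convex function $f_C$, and

$$
W_\infty\equiv\{\boldsymbol w\mid L(\boldsymbol w)=\inf L\}.
$$

We use the completeness of $\mathbb R^n$ in the following form.

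**Cantor's intersection theorem.** *Let $S_C$, $C>0$, be closed sets that decrease as $C$ increases and whose diameters tend to zero. If $\boldsymbol u_C\in S_C$ for every $C$, then the sets have exactly one common point, and $\boldsymbol u_C$ converges to it.*

Indeed, $\{\boldsymbol u_C\}$ is Cauchy, its limit lies in every $S_C$, and any two common points are at distance zero.

## 2. OPTIMAL SOLUTIONS UNDER LARGE PARAMETERS

We first prove the general theorem and then specialize it to the losses considered in [3].

### 2.1 Primal Solutions

**Theorem 1** ([3, Theorem 1]) *For any nonnegative convex loss with $W_\infty\ne\emptyset$, the set $W_\infty$ has a unique point $\boldsymbol w_\infty$ of least norm, and*

$$
\lim_{C\to\infty}\boldsymbol w_C=\boldsymbol w_\infty .
$$

**Proof.** Subtracting a constant from $L$ changes neither $\boldsymbol w_C$ nor $W_\infty$, so assume $\min L=0$. Then $f_C$ is nondecreasing in $C$, and at a point of $W_\infty$ it does not depend on $C$. Hence $\min f_C$ increases to a finite limit $m$. The sets

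$$
S_C\equiv\{\boldsymbol w\mid f_C(\boldsymbol w)\le m\}
$$

are closed, decrease as $C$ increases, and satisfy $\boldsymbol w_C\in S_C$. For $\boldsymbol u,\boldsymbol v\in S_C$, the parallelogram law and the convexity of $L$ give

$$
\frac18\|\boldsymbol u-\boldsymbol v\|^2
\le\frac{f_C(\boldsymbol u)+f_C(\boldsymbol v)}2-f_C\Big(\frac{\boldsymbol u+\boldsymbol v}2\Big)
\le m-\min f_C\to0. \tag{1}
$$

By Cantor's theorem, $\boldsymbol w_C$ converges to the only point of

$$
\bigcap_{C>0}S_C=\Big\{\boldsymbol w\;\Big|\;L(\boldsymbol w)=0,\ \frac12\|\boldsymbol w\|^2\le m\Big\}. \tag{2}
$$

Every other point of $W_\infty$ therefore has $\frac12\|\boldsymbol w\|^2>m$, so this point is the unique one of least norm. ∎

Both displays can be checked directly. The middle expression in (1) equals

$$
\frac18\|\boldsymbol u-\boldsymbol v\|^2+C\left[\frac{L(\boldsymbol u)+L(\boldsymbol v)}2-L\Big(\frac{\boldsymbol u+\boldsymbol v}2\Big)\right],
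$$

where the bracket is nonnegative. Equation (2) says that, for a fixed number $b\ge0$, the inequality $a+Cb\le m$ holds for all $C>0$ exactly when $b=0$ and $a\le m$.

The dimension plays no role, and continuity is used only to make $S_C$ closed. The same proof thus gives norm convergence for any proper, lower semicontinuous, convex $L$ that attains its minimum on a Hilbert space. In particular, it covers kernel classifiers.

### 2.2 Linear SVM and Logistic Regression

Write $\boldsymbol z_i\equiv y_i\boldsymbol x_i$. The L1, L2, and logistic losses of instance $i$ are, respectively,

$$
\max(0,1-\boldsymbol z_i^T\boldsymbol w),\qquad
\max(0,1-\boldsymbol z_i^T\boldsymbol w)^2,\qquad
\log(1+e^{-\boldsymbol z_i^T\boldsymbol w}).
$$

To apply Theorem 1, it is enough to check that $L$ attains its minimum.

**Theorem 2** ([3, Section 2.1]) *We have $W_\infty\neq\emptyset$, and hence $\boldsymbol w_C\to\boldsymbol w_\infty$, in each of the following cases.*

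1. *The loss is L1 or L2.*
2. *The loss is logistic, and for each $\boldsymbol w\ne\boldsymbol0$ there is an $i$ with $\boldsymbol z_i^T\boldsymbol w<0$.*

### 2.3 Dual Solutions of L1-loss SVM

Let $Z$ be the matrix with rows $\boldsymbol z_i^T$, and let $\boldsymbol e$ be the vector of ones. The dual problem for L1 loss is

$$
\max_{\boldsymbol\alpha\in[0,C]^l}\ f^D(\boldsymbol\alpha)\equiv\boldsymbol e^T\boldsymbol\alpha-\frac12\|Z^T\boldsymbol\alpha\|^2. \tag{3}
$$

For this loss, the primal limit is reached at a finite parameter [10]. Chu et al. obtain the following description by combining Theorem 1 with results of Kao et al. [9]. We give a direct proof in Section I.2.

**Theorem 3** ([3, Theorem 6]) *For L1 loss, there are $C^*>0$ and vectors $\boldsymbol v_1,\boldsymbol v_2$ with $Z^T\boldsymbol v_1=\boldsymbol0$ and $Z^T\boldsymbol v_2=\boldsymbol w_\infty$ such that, for every $C\ge C^*$, the vector $C\boldsymbol v_1+\boldsymbol v_2$ solves (3) and $\boldsymbol w_C=\boldsymbol w_\infty$.*

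## 3. A COMPARISON WITH EARLIER PROOFS

We describe the earlier approaches in the most economical forms we know, in which the existence of $\boldsymbol w_\infty$ is not proved in advance. With $\min L=0$, both compare $f_C(\boldsymbol w_C)$ with $f_C(\boldsymbol u)$ to obtain

$$
\|\boldsymbol w_C\|\le\|\boldsymbol u\|
\quad\text{and}\quad
L(\boldsymbol w_C)\le\frac{\|\boldsymbol u\|^2}{2C},
\qquad\forall\boldsymbol u\in W_\infty. \tag{4}
$$

### 3.1 The Cluster-point Approach

By the first bound in (4) and the Bolzano–Weierstrass theorem, every sequence of solutions with $C\to\infty$ has a convergent subsequence. Taking limits in both bounds shows that its limit is a least-norm point of $W_\infty$. A midpoint argument shows that there is only one such point. Finally, one passes from subsequences to the whole family. In a Hilbert space, a further step turns weak convergence into norm convergence.

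### 3.2 The Cauchy Approach

For $D>C$, adding the strong-convexity inequalities for $f_C/C$ and $f_D/D$ at their minimizers gives

$$
\|\boldsymbol w_D-\boldsymbol w_C\|^2\le\frac{D-C}{D+C}\big(\|\boldsymbol w_D\|^2-\|\boldsymbol w_C\|^2\big). \tag{5}
$$

The norms are therefore nondecreasing. They are bounded by (4), so (5) shows that the solutions are Cauchy. The limit is identified through (4), and the uniqueness of the least-norm point is again proved separately.

### 3.3 Steps That Are Removed

All three proofs use a comparison with a point of $W_\infty$, a midpoint argument, and some form of completeness. Table 1 shows how they differ.

**Table 1: Steps in three proofs of Theorem 1.**

| Step | Cluster point | Cauchy | Section 2.1 |
|---|---|---|---|
| Norm and loss bounds (4) | needed | needed | not needed |
| Compactness and subsequences | needed | not needed | not needed |
| Two-parameter inequality (5) | not needed | needed | not needed |
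| Limit of a monotone real function | not needed | needed | needed |
| Separate uniqueness argument | needed | needed | not needed |
| Identification of the limit | limits in (4) | limits in (4) | identity (2) |

The earlier proofs are already short, so the saving in lines is modest. The simplification is structural and has two sources. First, because the height $m$ is fixed, the parameters are linked only by the evident inclusion $S_D\subseteq S_C$. Second, because $m$ is the limit of the optimal values, the midpoint argument bounds the diameter of $S_C$ by a quantity tending to zero. It therefore yields existence and convergence along with uniqueness.

## 4. CONCLUSIONS

The convergence theorem behind warm-start parameter selection follows from one observation: the level sets of the normalized objectives, taken at the limiting optimal value, shrink to a single point. This point is both the limit of the solutions and the least-norm minimizer of the loss. The argument needs no assumption beyond those of [3] and none of its lemmas.

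---

# Supplementary Materials

## I. PROOFS

These proofs adapt standard arguments and are included for completeness. The idea in Section I.2 is familiar from the finite termination of the proximal point method for polyhedral functions [14]; see also the work on exact regularization in [11, 6]. Here $L$ is the original loss, with no constant subtracted.

### I.1 Proof of Theorem 2

Let $q=1$ for L1 loss and $q=2$ for L2 loss. Minimizing one coordinate at a time gives

$$
L(\boldsymbol w)=\min_{\boldsymbol s\ge\boldsymbol0}\|\boldsymbol e-(Z\boldsymbol w-\boldsymbol s)\|_q^q .
$$

The cone $\{Z\boldsymbol w-\boldsymbol s\mid\boldsymbol w\in\mathbb R^n,\ \boldsymbol s\ge\boldsymbol0\}$ is finitely generated, and every finitely generated convex cone is closed [13, Theorem 19.1]. It therefore has a point $Z\bar{\boldsymbol w}-\bar{\boldsymbol s}$ nearest to $\boldsymbol e$ in the $q$-norm, and $\bar{\boldsymbol w}$ minimizes $L$.

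For logistic loss, the hypothesis and the compactness of the unit sphere give

$$
\gamma\equiv\min_{\|\boldsymbol u\|=1}\max_i(-\boldsymbol z_i^T\boldsymbol u)>0 .
$$

Since $\log(1+e^t)\ge\max(0,t)$, we have $L(\boldsymbol w)\ge\gamma\|\boldsymbol w\|$. The continuous function $L$ thus attains its minimum. ∎

### I.2 Proof of Theorem 3

Define the box

$$
B(\boldsymbol w)\equiv\{\boldsymbol\beta\in[0,1]^l\mid
\beta_i=1\text{ if }\boldsymbol z_i^T\boldsymbol w<1,\ \
\beta_i=0\text{ if }\boldsymbol z_i^T\boldsymbol w>1\}.
$$

The subdifferential of a sum of real-valued convex functions is the sum of their subdifferentials [13, Theorem 23.8], so $\partial L(\boldsymbol w)=-Z^TB(\boldsymbol w)$. There are at most $3^l$ sets $Z^TB(\boldsymbol w)$, and each is compact. We can therefore choose $\delta>0$ such that any of them containing a vector of norm at most $\delta$ also contains $\boldsymbol0$.

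Put $C^*=2l/\delta^2$ and $\boldsymbol w^*=\boldsymbol w_{C^*}$. The condition $\boldsymbol0\in\partial f_{C^*}(\boldsymbol w^*)$ gives $\boldsymbol w^*=C^*Z^T\boldsymbol\beta$ for some $\boldsymbol\beta\in B(\boldsymbol w^*)$. From $\frac12\|\boldsymbol w^*\|^2\le f_{C^*}(\boldsymbol0)=C^*l$ we get $\|Z^T\boldsymbol\beta\|\le\delta$. Hence some $\boldsymbol v_1\in B(\boldsymbol w^*)$ satisfies $Z^T\boldsymbol v_1=\boldsymbol0$. In particular, $\boldsymbol w^*\in W_\infty$.

Let $\boldsymbol v_2=C^*(\boldsymbol\beta-\boldsymbol v_1)$, so that $Z^T\boldsymbol v_2=\boldsymbol w^*$. For $C\ge C^*$, the convexity of the box gives

$$
\boldsymbol\alpha_C\equiv C\boldsymbol v_1+\boldsymbol v_2
=(C-C^*)\boldsymbol v_1+C^*\boldsymbol\beta\in C\,B(\boldsymbol w^*),
\qquad Z^T\boldsymbol\alpha_C=\boldsymbol w^*. \tag{I.1}
$$

For any $\boldsymbol w$ and any $\boldsymbol\alpha\in[0,C]^l$, expanding the square shows that

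$$
f_C(\boldsymbol w)-f^D(\boldsymbol\alpha)
=\frac12\|\boldsymbol w-Z^T\boldsymbol\alpha\|^2
+\sum_{i=1}^l\Big[C\max(0,1-\boldsymbol z_i^T\boldsymbol w)-\alpha_i(1-\boldsymbol z_i^T\boldsymbol w)\Big].
$$

Every term on the right is nonnegative, and by (I.1) all of them vanish at $(\boldsymbol w^*,\boldsymbol\alpha_C)$. Thus $\boldsymbol\alpha_C$ solves (3) and $\boldsymbol w_C=\boldsymbol w^*$ for all $C\ge C^*$. Theorem 1 now gives $\boldsymbol w^*=\boldsymbol w_\infty$. ∎
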